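# Bounded-Degree Subset TSP Below 3/2, with Degrees (1+η)b_v + O_η(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bounded-Degree Subset Traveling Salesman problem (BDSTSP), one seeks a cheapest closed walk through a set of terminals that has degree at most $b_v$ at every vertex $v$. The known bi-criteria algorithms have cost ratio at least $3/2$, even when every vertex is a terminal.

We obtain a ratio below $3/2$ at the price of a larger degree violation. There is an absolute constant $\varepsilon>0$ such that, for every $\eta\in(0,1]$, a Las Vegas algorithm finds a tour of cost at most $(3/2-\varepsilon\eta)\cdot\mathrm{opt}$ and degree at most $(1+\eta)b_v+O_\eta(1)$ at every vertex. The graph, the nonnegative costs, the terminals and the bounds are arbitrary. If all finite bounds are at most a constant, the violation is a (very large) additive constant. For unrestricted bounds it is not purely additive.

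## 1 Introduction

An instance of BDSTSP consists of an undirected graph $G=(V,E)$, costs $c_e\ge0$, terminals $X\subseteq V$ with $|X|\ge 2$, and even bounds $b_v\ge0$. A *tour* is a closed walk $Q$ containing every terminal. It is feasible if $d_Q(v)\le b_v$ for all $v\in V$, that is, if it visits $v$ at most $b_v/2$ times. Let opt be the least cost of a feasible tour. Feasibility includes Hamiltonicity, so an efficient algorithm must be allowed to violate the bounds. An $(\alpha,+d)$-approximation returns a tour of cost at most $\alpha\cdot\mathrm{opt}$ with degrees at most $b_v+d$.

Friggstad and Mousavi [4] introduced the problem and gave $(5/3,+4)$-, $(13/8,+6)$- and $(3/2,+8)$-approximations. Lee, Kwak and An [12] improved the middle result to $(14/9,+6)$ and obtained $(3/2,+2)$ for $X=V$. Thus the best known ratio is that of Christofides and Serdyukov.

Without degree bounds, the maximum entropy algorithm of Karlin, Klein and Oveis Gharan [8, 9, 10] beats $3/2$. This improvement has been carried over to the rural postman problem [13] and to prize-collecting TSP [1]. Degree bounds raise three obstacles.

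- A random tree can have very high degree at a few vertices, including non-terminals.
- The cheap parity correction may concentrate on a few vertices.
- Even on average, the analysis only bounds the degree of $v$ by about $3b_v/2$.

### 1.1 Our Results and Techniques

As a warm up, we show that any LP-relative ratio for metric TSP transfers to BDSTSP if the bounds may be exceeded by a large factor.

**Theorem 1.** Suppose a polynomial-time algorithm for metric TSP has ratio $\alpha$ relative to the subtour LP. For every even $M\ge4$, one can then find a BDSTSP tour with cost at most $\alpha(1+2/M)\cdot\mathrm{opt}$ and degrees at most $14Mb_v$. The time is polynomial in the input size and $M$.

Our main result brings this factor arbitrarily close to one while keeping the ratio below $3/2$.

**Theorem 2.** Let $\varepsilon=10^{-77}$. For every rational $\eta\in(0,1]$, there is a Las Vegas algorithm for BDSTSP that returns a tour $Q$ with
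$$c(Q)\le\left(\tfrac32-\varepsilon\eta\right)\mathrm{opt},\qquad d_Q(v)\le(1+\eta)b_v+C_\eta\quad\text{for all }v\in V.$$
Here $C_\eta=O(\eta^{-4}\log(2/\eta))$ does not depend on the instance. The expected time is polynomial in the input size and $1/\eta$.

Taking $\eta=1$ gives the following.

**Corollary 3.** If every vertex is either unconstrained or has $b_v\le B$, then BDSTSP has a Las Vegas $(3/2-\varepsilon,\ +(B+C_1))$-approximation.

The cost bounds hold relative to the LP of Section 2. If that LP is infeasible, the algorithms report that no feasible tour exists. These results improve the cost ratios of [4, 12], but not their degree guarantees: $C_\eta$ is enormous, and we do not know how to remove the term $\eta b_v$.

The proof has three parts.

1. We round the LP to a regular, highly connected multigraph whose edges stand for paths of $G$. Only a constant number of these paths pass through any vertex. This disposes of the non-terminals and proves Theorem 1. The rounding is the iterative relaxation of Kumar and Swamy [11], which sharpens that of Hershkowitz, Klein and Zenklusen [5]. We interrupt it whenever too much weight passes through a vertex, and turn that vertex into a new node.
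2. We sample a maximum entropy tree and repair its degrees at very small expected cost. One repair can overload other vertices, so we average a sequence of increasingly large repairs.
3. We mix a little of the cheap parity correction into half of the fractional solution. The cheap correction is then needed only on near-minimum cuts. We show that its edges at high-degree vertices can be replaced there by a well-spread vector. This uses Karger's view of small cuts through tree packings [7], and a variant of an observation of Mukhopadhyay and Nanongkai [15].

## 2 Preliminaries

Graphs may have parallel edges. We identify an edge multiset $F$ with its multiplicity vector $\chi_F$, and write $\mathrm{odd}(F)$ for its set of odd-degree vertices. For a vector $x$, put $c(x)=\sum_e c_ex_e$, and let $x|_F$ agree with $x$ on $F$ and vanish elsewhere. A *cut* is a set $\delta(S)$ with $S$ a nonempty proper vertex subset. We use three known results.

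**Theorem 4 (Singh and Lau [18]).** Let integer bounds $\ell_v$ be given on some of the vertices. Suppose the spanning tree polytope contains a point $z$ with $z(\delta(v))\le\ell_v$ at these vertices. In polynomial time one can find a spanning tree that has degree at most $\ell_v+1$ at these vertices and costs no more than any such $z$.

**Theorem 5 ([17, Theorem 36.8]; see [4, Theorem 8]).** Let $Y$ be a vertex set of even size. Let integer bounds $\ell_v$ be given on some of the vertices, with $\ell_v$ odd exactly when $v\in Y$. Suppose $w\ge0$ obeys these bounds and $w(\delta(S))\ge1$ whenever $|S\cap Y|$ is odd. Then a cheapest $Y$-join obeying the bounds costs at most $c(w)$, and it can be found in polynomial time.

Let $x$ be any feasible point of the subtour LP. So $x\ge0$, every vertex has degree $2$, and every cut has value at least $2$. The maximum entropy algorithm splits one vertex in two, samples a spanning tree of maximum entropy with marginals $x$, and identifies the two halves again. The result is a connected spanning multigraph $T$ whose distribution depends only on $x$.

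**Theorem 6 (Karlin, Klein and Oveis Gharan [9]).** With $\varepsilon_0=10^{-36}$, the following hold.

- (a) $\mathbb E[\chi_T]=x$.
- (b) For all edge costs $\omega\ge0$, the cheapest $\mathrm{odd}(T)$-join has expected cost at most $(1/2-\varepsilon_0)\,\omega(x)$.
- (c) For edge weights $a_e\in[0,1]$ and $0<t\le1$, we have $\Pr[a(T)>(1+t)a(x)]\le\exp(-t^2a(x)/3)$.

Part (b) is the bound on the matching in [9], applied to the shortest-path metric of $\omega$. Part (c) is the Chernoff bound for the negatively correlated edges of the tree [2]. The distribution can be sampled within total variation distance $\xi$, in time polynomial in the input size and $1/\xi$ [2, 19].

**The LP.** We delete non-terminals with $b_v=0$. We assume $|X|\ge3$, since the case $|X|=2$ is a minimum-cost flow problem with vertex capacities.

There is a variable $x_P\ge0$ for each simple path $P$ between two distinct terminals. For $S\subseteq X$, let $\delta(S)$ be the set of paths with exactly one end in $S$.
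$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_P c(P)\,x_P&&\text{(Path-LP)}\\
\text{subject to}\quad&x(\delta(t))=2&&\forall t\in X,\\
&x(\delta(S))\ge2&&\forall\,\emptyset\ne S\subsetneq X,\\
&\mathbf 1[v\in X]+\textstyle\sum_{P:\ v\text{ internal to }P}x_P\le b_v/2&&\forall v\in V.
\end{aligned}$$

Let lp be its value. Cut a feasible tour at one visit to each terminal, and shorten each piece to a simple path. This gives a feasible solution, so $\mathrm{lp}\le\mathrm{opt}$. The LP can be solved in polynomial time by using one flow for each pair of terminals and decomposing the flows into paths.

## 3 Regular Skeletons (Warm Up)

A *skeleton* is a loopless multigraph $(U,L)$ of *nodes* and *links*, together with a map $\varphi:U\to V$ whose image contains $X$. Each link $pq$ has a *route*, which is a simple path in $G$ from $\varphi(p)$ to $\varphi(q)$. The route is trivial if $\varphi(p)=\varphi(q)$. The cost of a link is the cost of its route.

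Put $n_v=|\varphi^{-1}(v)|$. A link *passes* $v$ if $v$ is an internal vertex of its route. Given weights on the links, $\tau(v)$ is the total weight of the links passing $v$.

To *pinch* a set of links passing $v$, we create a node $p$ with $\varphi(p)=v$ and subdivide each of these links at $p$. Both pieces inherit the weight of the link. Suppose the pinched links have total weight $\lambda$. Then:

- the new node has degree $2\lambda$, and $\tau(v)$ drops by $\lambda$;
- the cost, the old degrees and the other values of $\tau$ do not change;
- every cut other than $\delta(p)$ restricts to a cut on the old nodes, and contains a piece of each link of that old cut.

The next lemma is proved in Appendix A.

**Lemma 7.** Let $K\ge3$ be an integer. Suppose a weighted skeleton has all degrees equal to $2K$, all cuts at least $2K$, and $\tau(v)<K$ for all $v$. In polynomial time we can find a skeleton with integer weights and no greater cost such that:

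- all degrees are at most $2K+2$, and all cuts are at least $2K-2$;
- $\tau(v)<K$ for all $v$;
- each $n_v$ has grown by at most one.

**Lemma 8.** For even $M\ge4$, we can find an unweighted skeleton that is $2M$-regular and $2M$-edge-connected, such that
$$c(L)\le(M+2)\,\mathrm{lp},\qquad n_v\le(1+4/M)\,b_v/2+4,$$
and fewer than $M$ links pass any vertex. The time is polynomial in the input size and $M$.

*Proof.* Put $K=M/2+1$. An optimal solution of (Path-LP), multiplied by $K$, is a weighted skeleton on $X$ with $n_v+\tau(v)/K\le b_v/2$.

While some $\tau(v)\ge K$, pinch weight exactly $K$ at $v$, first dividing one link into two parallel links if necessary. This preserves the inequality above, the degrees $2K$, and the lower bound $2K$ on cuts. Initially $\tau(v)\le K|X|$, so there are at most $|V||X|$ pinches.

Now apply Lemma 7, and replace each link of weight $y$ by $2y$ unweighted copies. The result is $2M$-edge-connected and has even degrees at most $2M+8$. Its cost is at most $(M+2)\,\mathrm{lp}$. Moreover $n_v\le b_v/2+1$ and $\tau(v)\le M+2$.

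While a node $p$ has degree above $2M$, split off a pair of links at $p$, keeping all other nodes pairwise $2M$-edge-connected. Such a pair exists by Lovász's theorem [14]. The degree of $p$ stays at least $2M$, so the whole graph stays $2M$-edge-connected. We discard the new link if it is a loop, and otherwise shorten its concatenated route to a simple path.

There are at most four splits at each node $p$. A split at $p$ raises $\tau(\varphi(p))$ by at most one and raises no other value of $\tau$. The skeleton is now $2M$-regular, with $\tau(v)\le M+2+4n_v$.

Finally, pinch $M$ links at a time until $\tau(v)<M$ for all $v$. The number of nodes mapped to $v$ is then at most
$$(1+4/M)(b_v/2+1)+1+2/M\le(1+4/M)\,b_v/2+4.\qquad\blacksquare$$

*Proof of Theorem 1.* Giving each link the value $1/M$ yields a feasible point of the subtour LP for the shortest-path metric of the skeleton. The assumed algorithm therefore gives a connected spanning Eulerian multiset of links of cost at most $\alpha(1+2/M)\,\mathrm{lp}$.

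Remove pairs of copies until no link is used more than twice, and replace links by their routes. The degree of $v$ is at most $4Mn_v+4M\le4M(b_v+5)\le14Mb_v$. ∎

## 4 Bounded-Degree Subset TSP Below 3/2

We now prove Theorem 2. Fix
$$m=\lceil6/\eta\rceil,\qquad\theta=1/m,\qquad\rho=\varepsilon_0/50,\qquad\beta=\theta\rho.$$
Let $M$ be the least even integer that is at least $6/(\theta\rho^2)$, and put
$$n_0=\lceil12m^2(m+1)\ln(9Mm^2)\rceil.$$

Take the skeleton of Lemma 8, and let $x$ have value $1/M$ on each link. Then $x$ is feasible for the subtour LP on $U$, and
$$c(x)\le(1+2/M)\,\mathrm{lp},\qquad n_v\le(1+\theta)\,b_v/2+4.\tag{1}$$

Identify nodes that have the same image under $\varphi$, and delete the resulting loops, which have cost zero. Call this multigraph $\Gamma=(W,L')$, where $W=\varphi(U)$. It is Eulerian and $2M$-edge-connected, and $x(\delta(v))\le2n_v$ for each $v\in W$. From now on, cuts and degrees refer to $\Gamma$ unless stated otherwise.

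Call $v\in W$ *large* if $n_v\ge n_0$. The other vertices have constant degree in $\Gamma$, so we need not control them.

At each vertex, mark its $2M$ most expensive incident links. Let $A$ be the set of links that are unmarked at one or both ends. Each vertex is incident to at most $2M$ links outside $A$. If $A$ is expensive, we can already save on the tree.

**Lemma 9.** $\Gamma$ has link-disjoint spanning trees $B_1,\dots,B_M$ whose average $z=\frac1M\sum_i\chi_{B_i}$ satisfies
$$z\le x,\qquad z(\delta(v))\le n_v+1,\qquad c(z)\le c(x)-\tfrac12c(x|_A).$$

*Proof.* In an Eulerian orientation of $\Gamma$, at least $M$ arcs enter every nonempty proper vertex set. By Edmonds' theorem [3], there are $M$ disjoint spanning arborescences. Together they use at most $M$ arcs entering $v$ and at most $Mn_v$ arcs leaving $v$. This gives the degree bound.

Do the same in the reverse orientation. The arcs entering $v$ in the two packings are at most $2M$ distinct links, so they cost no more than the links marked at $v$. Summing over $v$, the two packings together cost at most $2c(L')-c(A)$. Take the cheaper one. ∎

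Let $T$ be sampled on the skeleton as in Theorem 6. We extract from it a spanning tree $T_0$ of $\Gamma$ by a first-visit rule, similar to the one in [12]. Run a breadth-first search of $T$ from a node $r$. For each $v\in W\setminus\{\varphi(r)\}$, keep the link by which the search first reaches $\varphi^{-1}(v)$.

The kept links at $v$ are its own link, if it has one, and links to children of nodes in $\varphi^{-1}(v)$. Hence
$$d_{T_0}(v)\le\sum_{p\in\varphi^{-1}(v)}d_T(p)-n_v+1,$$
where $d_T(p)$ is the degree in the skeleton. Half of this sum has mean $n_v$ and coefficients in $[0,1]$. So Theorem 6(c), with $t=\theta/2$, gives for each large $v$
$$\Pr[d_{T_0}(v)>(1+\theta)n_v+1]\le e^{-\theta^2n_0/12}\le p_0:=(9Mm^2)^{-(m+1)}.\tag{2}$$

**Algorithm 1.**

- (a) Solve (Path-LP), and construct the skeleton, $\Gamma$ and $A$.
- (b) If $c(x|_A)>\rho^2c(x)$, put $c'=c$. Otherwise sample $T$, extract $T_0$, and let $c'$ be zero on $T_0$ and equal to $c$ elsewhere.
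- (c) Apply Theorem 4 to $\Gamma$, with costs $c'$ and bounds $\lceil(1+4\theta)n_v\rceil+2$ at the large vertices. Call the resulting tree $T^*$.
- (d) Compute a $c$-cheapest $\mathrm{odd}(T^*)$-join $J^*$ in $\Gamma$ subject to bounds at the large vertices. The bound at $v$ is the least integer of the correct parity that is at least $(1+3\theta)n_v+M$.
- (e) Traverse $T^*+J^*$ by an Euler tour, and replace each link by its route.

Steps (c) and (d) are always feasible, as witnessed by $z$ and $x/2$. We analyze the two steps in turn, in the case where $T$ is sampled. The auxiliary vectors below appear only in the analysis.

### 4.1 Repairing the Tree

Put $u=z+\theta x$, so that $u(\delta(v))\le(1+2\theta)n_v+1$. We first show that links that are rarely deleted can be replaced cheaply within the capacities $u$. The deletions may depend on $T$ in any way.

**Lemma 10.** Let $R\subseteq T_0$ be a function of $T$ with $\Pr[e\in R]\le p$ for every link $e$. There is a vector $r$, also a function of $T$, such that:

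- $0\le r\le u$;
- $\chi_{T_0\setminus R}+r$ lies in the spanning tree polytope of $\Gamma$;
- $\mathbb E[r_e]\le(m+1)p$ for every link $e$.

*Proof.* The expectations of the random vectors with the first two properties form a polytope. By separation, it suffices to find, for each $\omega\ge0$, such a vector with
$$\mathbb E[\omega(r)]\le(m+1)p\,\omega(L').\tag{3}$$

Let $g(I)$ be the number of components of $(W,I)$ minus one. The function $g$ is nonincreasing and supermodular, and $g(I)\le z(L'\setminus I)$.

Put $F=T_0\setminus R$. Consider the polymatroid obtained by intersecting the forest polytope of $\Gamma/F$ with the box $[0,u]$. Its rank function is
$$\mathrm{rk}(P)=|R|-\max_{I\subseteq P}\{g(F\cup I)-u(P\setminus I)\}.$$
Since $u\ge z$, we have $\mathrm{rk}(L')=|R|$. So every base of the polymatroid has the first two properties.

Let $r$ be the greedy base for a fixed ordering of the links by nondecreasing $\omega$. For each prefix $P$ of the ordering,
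$$r(L'\setminus P)=\max_{I\subseteq P}\{g(F\cup I)-u(P\setminus I)\}.\tag{4}$$

Fix $P$, and choose $I^*\subseteq P$ to maximize $g(I)-u(P\setminus I)$. This set does not depend on $T$. Comparing with $I=P$ gives
$$u(P\setminus I^*)\le g(I^*)\le z(P\setminus I^*)+z(L'\setminus P).$$
Since $u-z=\theta/M$ and $z\le1/M$ on each link, we get $\theta|P\setminus I^*|\le|L'\setminus P|$. Hence
$$|L'\setminus I^*|\le(m+1)\,|L'\setminus P|.\tag{5}$$

Now take any $I\subseteq P$. Supermodularity and monotonicity give the first inequality below, and the choice of $I^*$ gives the second:
$$g(F\cup I)-g(F\cup I^*)\le g(I\cap I^*)-g(I^*)\le u(I^*\setminus I)\le u(P\setminus I).$$
By (4), it follows that $r(L'\setminus P)\le g(F\cup I^*)$. This is at most $|R\setminus I^*|$, because $F\cup R$ is connected. By (5),
$$\mathbb E[r(L'\setminus P)]\le(m+1)p\,|L'\setminus P|.$$
Taking $P=\{e:\omega_e\le t\}$ and integrating over $t\ge0$ proves (3). ∎

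**Lemma 11.** $\mathbb E[c(T^*\setminus T_0)]\le c(x)/M$.

*Proof.* We define random sets $Y_0\subseteq\dots\subseteq Y_m$ of large vertices such that
$$\Pr[v\in Y_j]\le p_j:=(9Mm^2)^jp_0.$$
Let $Y_0$ consist of the large vertices with $d_{T_0}(v)>(1+\theta)n_v+1$. The bound for $j=0$ is (2).

Given $Y_j$, let $R_j$ be the set of links of $T_0$ with an end in $Y_j$. Apply Lemma 10 with $p=2p_j$. We obtain a vector $r^j\le u$ with $\mathbb E[r^j_e]\le4mp_j$, and a fractional spanning tree $z^j=\chi_{T_0\setminus R_j}+r^j$.

Obtain $Y_{j+1}$ from $Y_j$ by adding the large vertices with $r^j(\delta(v))>\theta n_v$. Since $|\delta(v)|\le2Mn_v$, Markov's inequality shows that $v$ is added with probability at most $8Mm^2p_j$. This completes the induction.

For a large vertex $v$ and an index $j<m$, there are three cases.

- If $v\in Y_j$, then $z^j(\delta(v))\le u(\delta(v))\le(1+2\theta)n_v+1$.
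- If $v\notin Y_{j+1}$, then $z^j(\delta(v))\le d_{T_0}(v)+\theta n_v\le(1+2\theta)n_v+1$.
- If $v\in Y_{j+1}\setminus Y_j$, then $z^j(\delta(v))$ exceeds this bound by at most $d_{T_0}(v)\le2n_v+1$.

The last case occurs for at most one $j$. So the average $\bar z$ of $z^0,\dots,z^{m-1}$ has $\bar z(\delta(v))\le(1+4\theta)n_v+2$, and it is feasible in step (c). Therefore
$$c(T^*\setminus T_0)=c'(T^*)\le c'(\bar z)\le\frac1m\sum_{j<m}c(r^j).$$
The right side has expectation at most $4mp_{m-1}M\,c(x)\le c(x)/M$. ∎

### 4.2 Repairing the Join

The next lemma lets us cover all small cuts through a given link by links of the trees $B_i$. Each tree link is responsible for only a few other links.

**Lemma 12.** Let $\mathcal C$ be any family of cuts of $\Gamma$, each of $x$-value at most $5/2$. There are sets $N(e)\subseteq L'$, one for each $e\in L'$, with the following properties.

- (a) Each $N(e)$ is contained in the union of at most four cuts of $\mathcal C$.
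- (b) If $f\in C\in\mathcal C$, then $f\in N(e)$ for at least $M/4$ links $e\in C$.

*Proof.* Put $N(e)=\emptyset$ if $e$ lies in none of the trees $B_i$. For $e\in B_i$, let $D_e$ be its fundamental cut. This is the set of links whose ends are joined in $B_i$ by a path containing $e$. Define
$$N(e)=\bigcup\{C\cap D_e:\ C\in\mathcal C,\ e\in C,\ |C\cap B_i|\le2\}.$$
A cut meeting $B_i$ in $\{e\}$ equals $D_e$. A cut meeting $B_i$ in $\{e,e'\}$ equals $D_e\triangle D_{e'}$.

For (b), note that $C$ has at most $5M/2$ links and meets every $B_i$. So at least $M/4$ of the trees meet it at most twice. Each of these trees has a link $e\in C$ with $f\in D_e$, and then $f\in N(e)$. These links are distinct because the trees are disjoint.

For (a), if $D_e\in\mathcal C$ there is nothing to prove. Otherwise call $e'\in B_i\setminus\{e\}$ a *partner* if $D_e\triangle D_{e'}\in\mathcal C$. Then $N(e)$ is the union of the sets $D_e\setminus D_{e'}$ over all partners. Every cut has value at least $2$, so a partner satisfies
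$$x(D_e\cap D_{e'})\ge\tfrac12\left(x(D_e)+2-\tfrac52\right)\ge\tfrac38\,x(D_e).\tag{6}$$

Root each component of $B_i-e$ at its end of $e$. If a partner $e''$ lies below a partner $e'$, then every tree path through $e$ and $e''$ contains $e'$. Hence $D_e\setminus D_{e'}\subseteq D_e\setminus D_{e''}$. So it suffices to consider *lowest* partners, those with no partner below them.

No tree path through $e$ contains two lowest partners from the same component. Their sets $D_e\cap D_{e'}$ are therefore disjoint. By (6), each component has at most two lowest partners, which proves (a). ∎

**Lemma 13.** If $c(x|_A)\le\rho^2c(x)$, then
$$\mathbb E[c(T^*)+c(J^*)]\le\left(\tfrac32-25\theta\rho^2+\tfrac2M\right)c(x).$$

*Proof.* Apply Lemma 12 to the family
$$\mathcal C=\{C\text{ a cut of }\Gamma:\ x(C)\le5/2,\ x(C\cap A)\le\rho\}.$$
Give each link $f\in A$ the price
$$\pi_f=\frac4M\sum_{e:\ f\in N(e)}c_e,$$
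and give all other links of the skeleton price zero. By Lemma 12(a), $x(N(e)\cap A)\le4\rho$ for each $e$. Hence
$$\pi(x)\le16\rho\,c(x).\tag{7}$$

Let $J$ be a cheapest $\mathrm{odd}(T)$-join in the skeleton under the costs $c+\pi$. These costs do not depend on $T$, so Theorem 6(b) gives
$$\mathbb E[c(J)+\pi(J)]\le\left(\tfrac12-50\rho\right)(1+16\rho)\,c(x)\le\left(\tfrac12-42\rho\right)c(x).\tag{8}$$

We now view $T$ and $J$ in $\Gamma$, and write $T-T_0$ for the multiset difference. Define three sets of links:
$$\begin{aligned}
R&=(T\cup J)\cap A,\\
Z&=\{e:\ N(e)\cap R\ne\emptyset\},\\
H&=(T^*\setminus T_0)\ \cup\ \Big(\big(J\cup(T-T_0)\cup(T_0\setminus T^*)\big)\setminus A\Big).
\end{aligned}$$
We claim that the vector
$$w=\frac{1-\beta}2\,x+\beta\left(\chi_H+\frac1\rho\,x|_A+4\,x|_Z\right)\tag{9}$$
satisfies the hypothesis of Theorem 5 in step (d).

*Cut constraints.* Let $C$ be a cut that $T^*$ crosses an odd number of times. If $x(C)>5/2$, the first term of (9) suffices, since $\beta\le1/5$. Otherwise that term contributes at least $1-\beta$. We show that the vector in parentheses has value at least one on $C$.

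The multiset $T+J$ crosses $C$ an even number of times. So some link of $C$ has odd multiplicity in $T+J+T^*$. This link belongs to $J$, to $T-T_0$, or to $T_0\triangle T^*$. Hence it belongs to $H\cup R$. There are three cases.

- If $C$ meets $H$, then $\chi_H(C)\ge1$.
- If $x(C\cap A)>\rho$, then $\frac1\rho x(C\cap A)>1$.
- Otherwise $C\in\mathcal C$ and $C$ meets $R$. Lemma 12(b) gives $|C\cap Z|\ge M/4$, so $4x(C\cap Z)\ge1$.

*Degree constraints.* At a large vertex, $d_H(v)\le d_{T^*}(v)+2M\le2n_v+4+2M$. Since $\beta=\theta\rho$ and $10\rho\le1$,
$$w(\delta(v))\le n_v+\beta\left(10n_v+\frac{2n_v}\rho+2M+4\right)\le(1+3\theta)n_v+M.$$
This proves the claim, so $c(J^*)\le c(w)$.

*Cost.* Put $\Delta=c(T^*\setminus T_0)$. The definitions give
$$\begin{aligned}
c(H)&\le c(J)+c(T)-c(T^*)+2\Delta,\\
c(T^*)&\le c(T)+\Delta,\\
4c(x|_Z)&\le\pi(R)\le\pi(T)+\pi(J).
\end{aligned}$$
Substitute these in (9) and use $c(x|_A)\le\rho^2c(x)$. We obtain
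$$c(T^*)+c(w)\le c(T)+2\Delta+\frac{1-\beta}2c(x)+\beta\big(c(J)+\pi(J)+\pi(T)+\rho\,c(x)\big).$$

We have $\mathbb E[c(T)]=c(x)$, and $\mathbb E[\Delta]\le c(x)/M$ by Lemma 11. By (7) and (8), the last bracket has expectation at most $(1/2-25\rho)c(x)$. The lemma follows. ∎

*Proof of Theorem 2.* We first bound the degrees, which are controlled for every outcome of the sampling. The multigraph $T^*+J^*$ uses each link at most twice. So the links passing $v$ add at most $4M$ to $d_Q(v)$.

If $v$ is not large, then $d_Q(v)\le4Mn_0+4M$. If $v$ is large, then by (1)
$$\begin{aligned}
d_Q(v)&\le\big((1+4\theta)n_v+4\big)+\big((1+3\theta)n_v+M+2\big)+4M\\
&\le(1+6\theta)\,b_v+O(M).
\end{aligned}$$
Here $6\theta\le\eta$ and $Mn_0=O(\eta^{-4}\log(2/\eta))$, as required.

For the cost, put $\gamma=\theta\rho^2$. Then $\gamma\ge\eta\rho^2/7\ge\varepsilon\eta$ and $6/M\le\gamma$.

Suppose first that $c(x|_A)>\rho^2c(x)$. Then $c(T^*)\le c(z)$ and $c(J^*)\le c(x)/2$. Lemma 9 and (1) give
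$$c(Q)\le\left(\tfrac32-\tfrac{\rho^2}2\right)\left(1+\tfrac2M\right)\mathrm{lp}\le\left(\tfrac32-2\gamma\right)\mathrm{lp},$$
where we used $\theta\le1/6$.

Otherwise, Lemma 13 and (1) give $\mathbb E[c(Q)]\le(3/2-2\gamma)\,\mathrm{lp}$. By Markov's inequality, $c(Q)\le(3/2-\gamma)\,\mathrm{lp}$ with probability at least $2\gamma/3$. If we sample within total variation distance $\gamma/3$, this probability is still at least $\gamma/3$.

We repeat the algorithm until this cost bound holds. The expected number of repetitions is $O(1/\eta)$. ∎

## 5 Conclusion

The ratio $3/2$ can be beaten for BDSTSP when each bound is relaxed by an arbitrarily small fraction plus a constant. We have not obtained a $(3/2-\varepsilon,+O(1))$-approximation for arbitrary bounds.

The term $\eta b_v$ enters in three places: in making the skeleton regular, in the slack used to repair the tree, and in the extra weight placed on the join in (9). The last seems the hardest to avoid, since it is proportional to the saving in cost. It would also be interesting to beat $3/2$ with a small additive violation, even when all bounds equal $2$.

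## A Proof of Lemma 7

The relaxation rule and the uncrossing argument follow Kumar and Swamy [11], and the counting goes back to Jain [6]. We give the details because they are interleaved with pinching.

Write $\kappa=2K$, and let $y$ be the current weights. Links of weight zero are deleted. We maintain three invariants.

1. Every cut has $y(\delta(S))\ge\kappa$ or $\lfloor y\rfloor(\delta(S))\ge\kappa-2$.
2. A node $p$ with at least four fractional links has $y(\delta(p))=\kappa$. Every other node has $\lceil y\rceil(\delta(p))\le\kappa+2$.
3. $\tau(v)\le K$ for all $v$.

A node of degree $\kappa$ with at most three fractional links satisfies the second part of invariant 2. So the invariants hold initially.

Whenever $\tau(v)=K$, we pinch all links passing $v$. The properties of pinching show that the invariants are preserved. No link passes $v$ afterwards, so this happens at most once for each $v$.

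Now suppose that $\tau(v)<K$ for all $v$ and that the set $F$ of fractional links is nonempty. Put $I=\lfloor y\rfloor$. Call a nonempty proper node set $S$ *active* if $I(\delta(S))\le\kappa-3$. Let $\Pi$ be the polytope of vectors $y'$ such that:

- $\lfloor y\rfloor\le y'\le\lceil y\rceil$;
- $y'(\delta(S))\ge\kappa$ for every active set $S$;
- $y'(\delta(p))=\kappa$ for every node $p$ with at least four links in $F$.

We have $y\in\Pi$. The cut constraints can be separated in polynomial time, as follows. If $y'\ge I$ has a cut of value below $\kappa-2$, that cut is active and violated. Otherwise all cuts of value below $\kappa$ are within a factor $3/2$ of the minimum, and they can be enumerated [16]. So we can compute a cheapest vertex $y^*$ of $\Pi$.

**Claim 14.** $y^*$ is integral on some link of $F$.

Granting the claim, move $y$ along the segment towards $y^*$. Stop on reaching $y^*$, or earlier if some $\tau(v)$ reaches $K$. The cost does not increase. The invariants persist, because the segment lies in $\Pi$, floors do not decrease, and ceilings do not increase.

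Each move either reduces the number of fractional links or leads to a pinch. There are at most $|V|$ pinches, and they do not change the total length of the routes. So the process ends after polynomially many steps with integer weights. The invariants then give the lemma.

*Proof of Claim 14.* Suppose $y^*$ is fractional on all of $F$. Let $\chi(S)\in\mathbb R^F$ be the incidence vector of $\delta(S)\cap F$. Let $\mathcal T$ be the family of active sets with $y^*(\delta(S))=\kappa$. Each of these cuts has at least four links of $F$, since their fractional parts sum to at least three.

Two sets $S,S'$ *cross* if their four *corners*
$$C_1=S\cap S',\quad C_2=S\setminus S',\quad C_3=U\setminus(S\cup S'),\quad C_4=S'\setminus S$$
are all nonempty. We first prove the following.

(∗) If $S,S'\in\mathcal T$ cross, then two corners $C_i,C_j$ lie in $\mathcal T$, and $\chi(S),\chi(S'),\chi(C_i),\chi(C_j)$ satisfy a linear relation with all coefficients nonzero.

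Write $y_{ij}$ and $I_{ij}$ for the $y^*$-weight and the $I$-weight between $C_i$ and $C_j$. The union of two cyclically consecutive corners lies in $\mathcal T$. If both corners are active, it follows that $y_{i,i+1}\ge K$. If both are inactive, then
$$2I_{i,i+1}\ge2(\kappa-2)-(\kappa-3)=\kappa-1,$$
so $I_{i,i+1}\ge K$ by integrality.

Suppose two opposite corners are active, say $C_1$ and $C_3$. We have
$$y^*(\delta(C_1))+y^*(\delta(C_3))+2y_{24}=2\kappa.$$
So both corners lie in $\mathcal T$, and $y_{24}=0$. Hence $\chi(S)+\chi(S')=\chi(C_1)+\chi(C_3)$.

Otherwise two consecutive corners are inactive, say $C_1$ and $C_2$. Then $I_{12}\ge K$. We show that $C_3$ is active. If it is not, then $I_{23}\ge K$, and both possibilities for $C_4$ lead to a contradiction.

- If $C_4$ is inactive, then $I(\delta(C_2\cup C_3))\ge I_{12}+I_{34}\ge\kappa$. But $C_2\cup C_3$ is active.
- If $C_4$ is active, then $y^*(\delta(C_2))+y^*(\delta(C_4))+2y_{13}=2\kappa$ forces $I_{12}=I_{23}=K$ and $y_{13}=y_{24}=0$. Hence $I(\delta(C_1))=K+I_{14}=I(\delta(C_1\cup C_2))$. But $C_1$ is inactive and $C_1\cup C_2$ is active.

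By symmetry $C_4$ is also active, so $y_{34}\ge K$. Now
$$\kappa=y^*(\delta(C_2\cup C_3))=y_{12}+y_{34}+y_{13}+y_{24}$$
forces $y_{12}=I_{12}=y_{34}=K$ and $y_{13}=y_{24}=0$. Thus $C_3,C_4\in\mathcal T$, and all fractional links of $\delta(C_2\cup C_3)$ join $C_3$ to $C_4$. Therefore
$$\chi(C_3)+\chi(C_4)=\chi(C_3\cup C_4)+2\chi(C_2\cup C_3),$$
which proves (∗).

Let $\mathcal L$ be a maximal cross-free subfamily of $\mathcal T$. We show that its vectors span $\chi(S)$ for every $S\in\mathcal T$. If not, choose a counterexample $S$ crossing the fewest members of $\mathcal L$. By maximality, it crosses some $S'\in\mathcal L$. Any member of $\mathcal L$ that crosses a corner of $S$ and $S'$ also crosses $S$, while $S'$ crosses no corner. So the two corners in (∗) are not counterexamples. Then neither is $S$, a contradiction.

Add to $\mathcal L$ the singletons that carry a degree equation in $\Pi$. The family remains cross-free. Since $y^*$ is a vertex, its vectors now span $\mathbb R^F$. Choose a basis, and complement the sets that contain a fixed node. This gives a laminar family of $|F|$ sets with independent vectors. Each of its cuts has at least four links of $F$ and an integral $y^*$-value.

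We show by induction that a member containing $k$ members, itself included, contains at least $2k+2$ ends of links of $F$.

- A minimal member contains at least four ends.
- For a member with two or more children, add the bounds for the children.
- Suppose $S$ has exactly one child $S'$. By independence, their cuts differ on $F$. By integrality, they cannot differ in exactly one link of $F$. So $S\setminus S'$ contains at least two more ends.

Hence $F$ has at least $2|F|+2$ ends, a contradiction. ∎

## References

1. M. Alimi. Prize-collecting TSP below 3/2. arXiv:2612.37730, 2026.
2. A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 2017.
3. J. Edmonds. Edge-disjoint branchings. In *Combinatorial Algorithms*, 1973.
4. Z. Friggstad, R. Mousavi. Bi-criteria approximation algorithms for bounded-degree subset TSP. *ISAAC*, 2022.
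5. D. E. Hershkowitz, N. Klein, R. Zenklusen. Ghost value augmentation for $k$-edge-connectivity. *STOC*, 2024.
6. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 2001.
7. D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 2000.
8. A. R. Karlin, N. Klein, S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. *STOC*, 2021.
9. A. R. Karlin, N. Klein, S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. *FOCS*, 2022. arXiv:2105.10043.
10. A. R. Karlin, N. Klein, S. Oveis Gharan. A deterministic better-than-3/2 approximation algorithm for metric TSP. *IPCO*, 2023. arXiv:2212.06296.
11. N. Kumar, C. Swamy. Almost tight additive guarantees for $k$-edge-connectivity. *FOCS*, 2025.
12. J. Lee, J. Kwak, H.-C. An. Improved algorithms for bounded-degree (subset) traveling salesman problems. arXiv:2606.31907, 2026.
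13. H. Li, J. Li, W. Li, R. Xie, X. Yang. Approximating the rural postman problem below 3/2. arXiv:2608.27607, 2026.
14. L. Lovász. *Combinatorial Problems and Exercises*, Problem 6.53. North-Holland, 1979.
15. S. Mukhopadhyay, D. Nanongkai. Weighted min-cut: sequential, cut-query, and streaming algorithms. *STOC*, 2020.
16. H. Nagamochi, K. Nishimura, T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 1997.
17. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
18. M. Singh, L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 2015.
19. D. Straszak, N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019.
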